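# Identifiability of Bayesian Observers on the Circle from a Single Decision Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian observers of a circular stimulus with von Mises sensory noise, observed at infinitely many noise levels. Prior, encoding and loss are piecewise smooth and have no parametric form. In a yes/no task in which each answer is preferred on one arc of stimuli, we prove that the decision boundary determines the product of prior and payoff on the whole circle, up to a constant, unless the boundary is an algebraic curve. For payoffs bounded away from zero, the only exceptions are straight boundaries, and these are never identifiable. In estimation, suppose that the encoding is known or the noise levels approach zero, and that responses cover the circle. Then the prior and an unknown bowl-shaped loss function of the error are both identified whenever the encoding fails to preserve antipodes. We also give an explicit sufficient condition for encodings that do preserve antipodes.

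## Contents

1. Overview
2. Analytically Solvable Models
3. Identifiability Theorems
4. Identifiability in Other Situations

## 1 Overview

A stimulus $\theta\in\mathbb T=\mathbb R/2\pi\mathbb Z$ is encoded by an increasing diffeomorphism $F$ of the circle. The measurement $m$ has density proportional to $\exp(\kappa\cos(m-F(\theta)))$. The observer combines it with a prior $p$ and gives the response $r$ that minimizes the posterior expectation of a loss $L(r,\theta)$. This is the circular model of Hahn, Wang and Wei [6].

A fitted prior can be read as a belief only if behavior determines it. Acerbi, Ma and Vijayakumar [1] stress that a positive function of $\theta$ can be moved between prior and loss without any effect. Sohn and Jazayeri [10] build experiments on equivalent prior–cost pairs. Hahn, Wang and Wei restrict the loss to finitely many powers of the error. They show that two noise levels then recover the model as the noise tends to zero, outside a null set defined by higher-order bias coefficients. This leaves open how much of the identification is owed to the short list of losses. Here, we remove the list and work at finite noise.

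Write $e(x)=(\cos x,\sin x)$ and $e^\perp(x)=(-\sin x,\cos x)$. The posterior depends on $(m,\kappa)$ only through the *evidence vector* $\xi=\kappa e(m)$. For a yes/no task, let $\Delta(\theta)=L(0,\theta)-L(1,\theta)$ be the payoff for answering 1, and set

$$h=\frac{\Delta\,p}{F'}\circ F^{-1},\qquad H(\xi)=\int_{\mathbb T}h(x)\,e^{\xi\cdot e(x)}\,dx. \tag{1}$$

We call $h$ the *stakes*. The observer answers 1 when $H(\xi)>0$. The *decision boundary* is

$$B=\{\xi\in\mathbb R^2:H(\xi)=0\}.$$

Each noise level shows where $B$ crosses one circle $|\xi|=\kappa$. Such noise-dependent criteria are measured, for example, in [8]. We call $B$ *algebraic* if a nonzero polynomial vanishes on it.

In estimation, each response $r$ has its own $h_r$, $H_r$ and $B_r$, obtained by putting $\psi(r,\theta)=-\partial_rL(r,\theta)$ in place of $\Delta$.

Under the regularity and design assumptions of Section 3.1, we prove the following.

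- **Theorem 1.** A non-algebraic boundary determines $\Delta p$ up to a constant. With known payoffs, one yes/no question therefore reveals the entire prior.
- **Theorem 2.** A boundary can be algebraic only if the two sign changes of $h$ are antipodal. If the payoffs are bounded away from zero, an algebraic boundary is a straight line.
- **Theorem 3.** In estimation, behavior determines $\psi(r,\cdot)\,p$ up to a constant for each $r$ with non-algebraic $B_r$. The loss may be a general bowl-shaped function of both arguments.
- **Theorem 4.** If the loss is an unknown function of the error, prior and loss are identified separately. This holds whenever $F$ does not preserve antipodes, and under an explicit condition when it does.

These results need infinitely many noise levels. For the yes/no task this cannot be avoided, although $d+1$ generic levels suffice for a family with $d$ parameters (Section 4.1).

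**Note on Earlier Work.** Recovering a signal from zero crossings is an old theme in vision. For Gaussian smoothing, Yuille and Poggio [12] treat almost all polynomial signals, and Allen and Kon [2] use complete zero sets at a sequence of scales. Passing from real zero crossings to irreducible complex curves is an idea found in Curtis and Oppenheim [3]. Our $H$ solves $\nabla^2H=H$. For the corresponding Helmholtz equation, sets on which only the zero solution vanishes are studied in [5], and far-field expansions are applied to nodal sets in [4]. The step that we believe to be new is a flux identity between distant points of one complex zero curve (equation (6)).

## 2 Analytically Solvable Models

We begin with two families showing that some exceptions are necessary.

### 2.1 Mirror-Symmetric Stakes (Prior Unidentifiable)

Suppose that $h>0$ on $(0,\pi)$ and that $h(x)e^{w\sin x}$ is odd for some real $w$. Then

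$$H(\xi)=2\int_0^\pi h(x)e^{w\sin x}\,e^{\xi_1\cos x}\sinh\big((\xi_2-w)\sin x\big)\,dx$$

has the sign of $\xi_2-w$, so $B$ is a line. Multiplying the prior by a smooth positive even function of $x=F(\theta)$ changes no decision at any noise level.

Conversely, suppose $H$ vanishes on the line $\xi_2=w$. Then $h(x)e^{w\sin x}$ is orthogonal to all powers of $\cos x$, and is therefore odd. Other lines reduce to this case by rotation. Thus every straight boundary is shared by an infinite-dimensional family of priors.

### 2.2 Elliptical Encoding (Prior Trades Off Against Loss)

Let $A=\operatorname{diag}(s,1/s)$ with $s>0$, and define $F$ by $e(F(\theta))=Ae(\theta)/|Ae(\theta)|$. Then $F'=|Ae|^{-2}$ and

$$\sin(F(\theta)-F(r))=\sqrt{F'(\theta)F'(r)}\,\sin(\theta-r).$$

Fix $v\in\mathbb R^2$. For $\gamma\ge0$, take $L(r,\theta)=\ell(\theta-r)$ with

$$\ell'(z)=\operatorname{sgn}(\sin z)\,|\sin z|^\gamma,\qquad p(\theta)\propto F'(\theta)^{1+\gamma/2}e^{v\cdot e(F(\theta))}.$$

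Then $h_r(x)$ is a positive multiple of $\ell'(x-F(r))e^{v\cdot e(x)}$. By the computation in Section 2.1, $H_r(\xi)$ has the sign of $(\xi+v)\cdot e^\perp(F(r))$. The optimal estimate is therefore $F^{-1}(\arg(\xi+v))$ for every $\gamma$. In particular, the circular median ($\gamma=0$) and the circular mean ($\gamma=1$) produce the same behavior, from different priors when $s\ne1$.

## 3 Identifiability Theorems

### 3.1 Formalization of Models and Designs

#### 3.1.1 Regularity Assumptions

A function on $\mathbb T$ is *regular* if it is $C^3$ outside a finite set and its derivative is integrable. It is then bounded, with finitely many jumps.

A real regular function is *admissible* if two points cut the circle into open arcs such that the function is continuous and positive on one, and continuous and negative on the other. We call these two points its *sign changes* and ignore its values there.

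Every observer is assumed to satisfy the following.

1. The functions $p$ and $F'$ are continuous, positive and regular, and $F(0)=0$.
2. In a yes/no task, $\Delta$ is admissible.
3. In estimation, $L$ is continuous, and Lipschitz in $r$ uniformly in $\theta$. Where $\sin(\theta-r)\neq0$, the function $\psi=-\partial_rL$ exists, is continuous, and has the sign of $\sin(\theta-r)$. Each $\psi(r,\cdot)$ is regular.

Assumption 3 is what we mean by *bowl-shaped*. It allows every power $k\ge1$ of the arc or chord distance, as well as non-convex and asymmetric losses.

Under these assumptions $h$ and all $h_r$ are admissible, and $h_r$ changes sign at $F(r)$ and $F(r+\pi)$. The unnormalized posterior risk is differentiable in $r$, with derivative $-H_r(\xi)$.

#### 3.1.2 Designs

An experiment consists of conditions $j$, with concentrations $\kappa_j>0$ unknown to the experimenter. Prior, encoding and loss are the same in all conditions.

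A second observer, marked by tildes and with its own $\tilde\kappa_j$, is *equivalent* to the first if their response distributions agree for every stimulus and condition. The design is *rich* for the first observer if both of the following hold.

- **(D1)** Infinitely many conditions have distinct, uniformly bounded $\kappa_j$ and a response distribution of full support.
- **(D2)** Either $\sup_j\kappa_j=\infty$, or the encoding is known, so that $\tilde F=F$ by assumption.

Full support means that both answers occur or, in estimation, that every arc of responses occurs.

**Note on Rich Designs.** In a yes/no task, both answers occur once $\kappa>\operatorname{dist}(0,B)$, by Lemma 1 below. Hence every range $[\kappa_0,\infty)$ is rich. If the encoding is known, any short interval of concentrations above that distance is rich. In estimation, full support holds for large $\kappa$ whenever the optimal estimate is unique, since it is then continuous in $m$ and uniformly close to $F^{-1}(m)$.

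### 3.2 Background on the Decision Boundary

Formula (1), with the bilinear dot product, extends $H$ to an entire function of exponential type on $\mathbb C^2$. It satisfies $\partial_1^2H+\partial_2^2H=H$.

**Lemma 1** (Shape of the Boundary). *Let $h$ be admissible with sign changes $a,b$. Then $B$ is a real-analytic graph over a line, and $\nabla H\ne0$ on $B$. Its two ends go to infinity in the directions $e(a)$ and $e(b)$.*

*Proof.* Choose $v\perp e(a)-e(b)$ and $c\in\mathbb R$ such that $v\cdot e(x)-c$ has the sign of $h(x)$. For real $\xi$, the function

$$t\mapsto e^{-ct}H(\xi+tv)=\int h(x)\,e^{\xi\cdot e(x)}e^{t(v\cdot e(x)-c)}\,dx$$

has positive derivative and runs from $-\infty$ to $\infty$. So $B$ is an analytic graph over the line spanned by $e(a)-e(b)$.

Suppose $|\xi|\to\infty$ and $\xi/|\xi|\to e(\phi)$ with $\phi\ne a,b$. The weight $e^{\xi\cdot e(x)}$ concentrates at $\phi$, so $H(\xi)$ eventually has the sign of $h(\phi)$. The only possible limiting directions of $B$ are thus $e(a)$ and $e(b)$. Their inner products with $e(a)-e(b)$ have opposite signs, so one belongs to each end. ∎

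It follows that $B$ lies in the smooth part of a single irreducible component $\Gamma$ of $\{H=0\}\subset\mathbb C^2$. The real points of $\Gamma$ are exactly $B$. By the identity theorem, an entire function that vanishes on a bounded infinite subset of $B$ vanishes on $\Gamma$. In particular, $B$ is algebraic exactly when $\Gamma$ is an algebraic curve. We define $\Gamma_r$ from $B_r$ in the same way.

**Lemma 2** (From Behavior to the Complex Curve). *Under a rich design, every equivalent observer has $\tilde F=F$. In a yes/no task, $\tilde H$ vanishes on $\Gamma$. In estimation, $\tilde H_r$ vanishes on $\Gamma_r$ for every $r$.*

*Proof.* Fix an event: "the answer is 1", or "the estimate lies in a given proper arc". Let $A_j$ be the set of measurements that produce it in condition $j$.

**Encoding.** By (D2), we may assume $\kappa_j\to\infty$ along a sequence. The posterior then concentrates at $F^{-1}(m)$. So there are stimuli $\theta_1,\theta_2$ such that $1_{A_j}$ converges to the indicator of an arc with endpoints $F(\theta_1),F(\theta_2)$, uniformly away from these endpoints.

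The probability of the event therefore tends to 1 on one arc of stimuli and to 0 on the other. The second observer's probabilities at two stimuli differ by a factor of at most $e^{2\tilde\kappa_j}$. Hence $\tilde\kappa_j\to\infty$, and that observer has the same $\theta_1,\theta_2$.

Let $d(\theta)$ be the distance from $F(\theta)$ to $\{F(\theta_1),F(\theta_2)\}$. For $\theta\ne\theta_1,\theta_2$, the rarer outcome has probability

$$\exp\big(-\kappa_j(1-\cos d(\theta))+o(\kappa_j)\big).$$

Thus $1-\cos\tilde d=c\,(1-\cos d)$ with $c=\lim\kappa_j/\tilde\kappa_j$. The maxima of $d$ over the two arcs add up to $\pi$, and so do those of $\tilde d$. This forces $c=1$ and $\tilde d=d$. Since $|d'|=F'$ outside a finite set, $\tilde F=F$.

**Noise levels.** Take a condition from (D1). As a function of $x=F(\theta)$, the probability of the event has Fourier coefficients

$$P_n=\widehat{1_{A_j}}(n)\,I_n(\kappa_j)/I_0(\kappa_j).$$

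A nontrivial indicator is not analytic, so $\limsup|\widehat{1_{A_j}}(n)|^{1/n}=1$. Also $I_n(\kappa)\sim(\kappa/2)^n/n!$. Therefore

$$\kappa_j=2\limsup_{n\to\infty}(n!\,|P_n|)^{1/n}=\tilde\kappa_j.$$

No $I_n(\kappa_j)$ vanishes, so $A_j=\tilde A_j$ up to a null set.

**Common zeros.** In a yes/no task, a point of the circle $|\xi|=\kappa_j$ at which $H$ changes sign is now a zero of $\tilde H$ too.

In estimation, using countably many arcs shows that the two estimates agree for almost every $m$. Fix $r$. By full support, there are measurements $m_k$ at which the estimates agree and tend to $r$. At a limit point $m$ of these, $r$ minimizes both risks. So $H_r$ and $\tilde H_r$ vanish at $\kappa_je(m)$.

In both tasks, (D1) yields a bounded infinite set of common zeros, and the identity theorem applies. ∎

### 3.3 Proof of Theorem 1

**Theorem 1** (One Boundary Determines the Stakes). *Consider a yes/no task with a rich design, and assume that $B$ is not algebraic. Then every equivalent observer satisfies*

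$$\tilde F=F,\qquad \tilde\Delta\,\tilde p=c\,\Delta\,p$$

*for a constant $c>0$. In particular, if the payoffs are known, then $\tilde p=p$.*

The argument has to be global. By the Cauchy–Kovalevskaya theorem, infinitely many independent local solutions of $\nabla^2H=H$ vanish on any given analytic arc. We deduce the theorem from the following statement.

**Proposition 1** (Common Zero Curves). *Let $h,\tilde h$ be regular, with $h\ne0$ outside a finite set. Assume that both are real, or that both are continuous and possibly complex. Suppose $H$ and $\tilde H$ vanish on an irreducible analytic curve $\Gamma\subset\mathbb C^2$ that is not algebraic. Then, outside a finite set, $U=\tilde h/h$ is $\pi$-periodic and locally constant.*

*Proof of Theorem 1.* By Lemma 2, $\tilde F=F$ and $\tilde H$ vanishes on $\Gamma\supset B$. By Lemma 1, $\tilde h$ has the same sign changes $a,b$ as $h$. So $U$ is continuous on each of the two open arcs between them, and Proposition 1 makes it constant on each.

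The antipodes of the shorter arc lie in the other arc, and this remains true if the arcs have equal length. By periodicity the two constants coincide. Their common value is positive because the observers give the same answers. ∎

For the proposition we need two lemmas. The first says that a non-algebraic curve meets most lines infinitely often. Criteria of this kind are classical (see [9]), and we include a proof.

We use a theorem of Stoll [11] and Lelong [7, Chapter 3]: *an analytic hypersurface in $\mathbb C^n$ whose area in balls grows at most polynomially is the zero set of an entire function of finite order.* By Jensen's formula, this applies to every component of the zero set of a nonzero entire function of finite order.

**Lemma 3.** *Let $\Gamma$ be a non-algebraic irreducible component of $\{H=0\}$, where $H(0)\neq0$. Then all but countably many complex lines through the origin meet $\Gamma$ in infinitely many points.*

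*Proof.* Let $\Phi$ have finite order, zero set $\Gamma$, and $\Phi(0)=1$. Fix an integer $k_0$ larger than its order. For $\xi\in\mathbb C^2$, let $t_i$ be the zeros of $t\mapsto\Phi(t\xi)$, counted with multiplicity. By Hadamard's factorization, for $k\ge k_0$,

$$S_k(\xi):=\sum_it_i^{-k}$$

equals $-k$ times the coefficient of $t^k$ in $\log\Phi(t\xi)$. Hence $S_k$ is a homogeneous polynomial of degree $k$.

The function $\sum_{k\ge0}S_{k_0+k}t^k=\sum_it_i^{-k_0}/(1-t/t_i)$ has its poles exactly at the $t_i$. By Kronecker's theorem, the Hankel matrix $(S_{k_0+i+k}(\xi))_{i,k\ge0}$ has rank equal to the number of distinct $t_i$. Its minors are homogeneous polynomials in two variables.

Suppose that uncountably many lines meet $\Gamma$ in finite sets. Then all minors of some fixed size vanish on infinitely many lines, and hence identically. So the number of points of $\Gamma$ on a line through the origin has a finite maximum $n\ge1$.

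Let $P(\xi)$ be the determinant whose first $n$ rows are $(S_{k_0+i+k}(\xi))_{k=0}^n$, for $0\le i<n$, and whose last row is $(1,\dots,1)$. If $\xi\in\Gamma$, one of the $t_i$ equals 1. All $n+1$ rows then lie in the span of the at most $n$ distinct vectors $(t_i^{-k})_{k=0}^n$, so $P(\xi)=0$.

The cofactors of the last row are homogeneous of different degrees. One of them is the leading $n\times n$ Hankel determinant, which by Vandermonde's formula is nonzero on a line containing $n$ points of $\Gamma$. So $P\not\equiv0$ and $\Gamma$ is algebraic, a contradiction. ∎

The second lemma describes $H$ along a line. For a function or measure $g$ on $\mathbb T$, put

$$T[g](\rho)=\int e^{i\rho\cos y}g(dy).$$

For a function $g$ continuous at $0$ and $\pi$, put

$$M[g](\rho)=\sqrt{\frac{2\pi}{\rho}}\Big(g(0)e^{i(\rho-\pi/4)}+g(\pi)e^{-i(\rho-\pi/4)}\Big).$$

**Lemma 4.** *Let $h$ be regular and $C^3$ near $0$ and $\pi$. Write its distributional derivative as $Dh=h'\,dy+\sum_ks_k\delta_{y_k}$. As $|\rho|\to\infty$ with $\operatorname{Re}\rho\ge0$,*

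$$T[h]=M[h]+O\big(e^{|\operatorname{Im}\rho|}/|\rho|\big). \tag{2}$$

*If moreover $\operatorname{Im}\rho$ stays bounded, then*

$$T[h]=M[h]+\frac1{i\rho}\sum_k\frac{s_k}{\sin y_k}e^{i\rho\cos y_k}+o(1/|\rho|), \tag{3}$$

$$T[Dh]=M[h']+T[\nu]+O(1/|\rho|),\qquad T[\nu]=\sum_ks_ke^{i\rho\cos y_k}+o(1), \tag{4}$$

*where $\nu$ is a finite measure supported away from $0$ and $\pi$.*

*Proof.* Write $h=\alpha+\beta\cos y+g(y)\sin y$, with $\alpha+\beta=h(0)$ and $\alpha-\beta=h(\pi)$. Then $g$ is absolutely continuous apart from jumps $s_k/\sin y_k$. This needs only two derivatives of $h$ near $0$ and $\pi$. Integration by parts gives

$$T[h]=2\pi\big(\alpha J_0(\rho)+i\beta J_1(\rho)\big)+\frac1{i\rho}T[Dg].$$

By the standard Bessel asymptotics, the first term is $M[h]+O(e^{|\operatorname{Im}\rho|}|\rho|^{-3/2})$. This proves (2), and the Riemann–Lebesgue lemma gives (3).

For (4), let $\chi$ be a smooth cutoff, equal to 1 near $0$ and $\pi$ and supported where $h$ is $C^3$. Set $\nu=(1-\chi)Dh$ and apply the argument for (2) to $\chi h'\in C^2$. The formula for $T[\nu]$ again follows from the Riemann–Lebesgue lemma. ∎

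*Proof of Proposition 1.* Multiplying $h$ and $\tilde h$ by $e^{v\cdot e(x)}$, with $v$ real, translates $\Gamma$ and leaves $U$ unchanged. We may therefore assume $H(0)\ne0$.

Let $\Sigma=\{x_k\}$ be a finite set, closed under $x\mapsto x+\pi$, outside which both functions are $C^3$ and $h\ne0$. Let $s_k,\tilde s_k$ be their jumps at $x_k$, possibly zero. Call $\phi\notin\Sigma$ *good* if

- the line $\mathbb C\,e(\phi)$ meets $\Gamma$ infinitely often, and
- $\cos(x_k-\phi)+\cos(x_l-\phi)=0$ only when $x_l=x_k+\pi$.

The second requirement excludes finitely many angles. By Lemma 3, all but countably many $\phi$ are good.

Fix a good $\phi$. After replacing it by $\phi+\pi$ if necessary, we have points $i\rho_ne(\phi)\in\Gamma$ with $\operatorname{Re}\rho_n\ge0$ and $|\rho_n|\to\infty$. Rotate coordinates so that $\phi=0$, and write $y_k$ for the new position of $x_k$. Then $H(i\rho,0)=T[h](\rho)$.

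**Step 1: The ratio is $\pi$-periodic.** Since $h(0)h(\pi)\ne0$, equation (2) shows that $\operatorname{Im}\rho_n$ is bounded. It then gives

$$h(0)e^{2i(\rho_n-\pi/4)}+h(\pi)\to0,\qquad \tilde h(0)e^{2i(\rho_n-\pi/4)}+\tilde h(\pi)\to0.$$

Hence $U(0)=U(\pi)$. Good angles are dense, so by continuity

$$U(x+\pi)=U(x)\qquad(x\notin\Sigma). \tag{5}$$

**Step 2: The flux between two points of $\Gamma$ vanishes.** Consider the holomorphic form

$$\omega=(H\partial_2\tilde H-\tilde H\partial_2H)\,d\xi_1-(H\partial_1\tilde H-\tilde H\partial_1H)\,d\xi_2.$$

It is closed, because $H\nabla^2\tilde H-\tilde H\nabla^2H=0$. So $\omega=dN$ for an entire function $N$. Both coefficients of $\omega$ vanish on $\Gamma$. The smooth part of an irreducible curve is connected and dense, so $N$ is constant on $\Gamma$.

The integral of $\omega$ between two points of $\Gamma$ is therefore zero along *any* path. We take the path inside the line $\xi_2=0$. There, integration by parts gives $\partial_2H(i\rho,0)=T[Dh](\rho)/(i\rho)$. With

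$$W=T[h]\,T[D\tilde h]-T[\tilde h]\,T[Dh],$$

we obtain $\int_{\rho_n}^{\rho_m}W\,d\rho/\rho=0$. In a horizontal half-strip containing the $\rho_n$, the integrand is $O(|\rho|^{-3/2})$. Letting $m\to\infty$ yields

$$\int_{\rho_n}^{\rho_n+\infty}W(\rho)\,\frac{d\rho}{\rho}=0 \tag{6}$$

along the horizontal ray, for all large $n$.

**Step 3: The ratio is locally constant.** By (3) and (4),

$$T[h]\,T[D\tilde h]=M[h]M[\tilde h']+M[h]\,T[\tilde\nu]+\frac1{i\rho}\sum_{k,l}\frac{s_k\tilde s_l}{\sin y_k}e^{i\rho(\cos y_k+\cos y_l)}+o(1/|\rho|).$$

The same holds with $h$ and $\tilde h$ exchanged. We insert both expansions into (6).

For real $u$ with $0<\delta\le|u|\le2$ and for $\lambda\ge3/2$, integration by parts gives

$$\int_{\rho_n}^{\rho_n+\infty}e^{i\rho u}\rho^{-\lambda}\,d\rho=O(|\rho_n|^{-3/2}),$$

uniformly in $u$. This disposes of the oscillating parts of the first and third terms. It also disposes of the whole second term, whose frequencies $\cos y\pm1$ stay away from zero on the support of $\tilde\nu$. The remainder contributes $o(1/|\rho_n|)$.

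The non-oscillating part of $W$ is $C/\rho$, where

$$C=2\pi\big[h(0)\tilde h'(\pi)+h(\pi)\tilde h'(0)-\tilde h(0)h'(\pi)-\tilde h(\pi)h'(0)\big]-i\sum_{y_l=y_k+\pi}\frac{s_k\tilde s_l-\tilde s_ks_l}{\sin y_k}.$$

So (6) reads $C/\rho_n+o(1/|\rho_n|)=0$, and $C=0$.

For continuous functions the sum in $C$ is zero. For real functions it contributes only to the imaginary part of $C$. In either case the square bracket vanishes. Substituting $\tilde h=Uh$ and using (5), the bracket equals $2U'(0)h(0)h(\pi)$.

Thus $U'=0$ at every good angle, and by continuity everywhere outside $\Sigma$. ∎

**Note on Irreducibility.** For $h=\cos nx$ and $\tilde h=\sin nx$, the transforms share infinitely many complex circles, at the zeros of $J_n$. Step 1 goes through, and indeed $U=\tan nx$ is $\pi$-periodic. Step 2 fails, because the common zeros on a line lie on different components.

### 3.4 Proof of Theorem 2

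We now locate the exceptional set. At a sign change $x_0$ of $h$, define the *tilt*

$$\beta(x_0)=\lim_{y\downarrow0}\frac1{2y}\log\left|\frac{h(x_0+y)}{h(x_0-y)}\right|,$$

when this limit exists and is finite.

**Theorem 2** (Algebraic Boundaries). *Let $h$ be admissible with sign changes $a,b$, and suppose that $B$ is algebraic.*

1. *The sign changes are antipodal: $b=a+\pi$.*
2. *If both tilts exist, then $\beta(a)+\beta(b)=0$.*
3. *If $|h|$ is bounded away from zero, then $B$ is a straight line.*

Together with Theorem 1 and Section 2.1, part 3 settles ordinary categorization.

**Corollary 1.** *Consider a yes/no task with a rich design and known payoffs bounded away from zero, such as a unit loss for each error. The prior is identifiable if and only if the decision boundary is not a straight line.*

*Proof of parts 1 and 2.* Rotate so that $a=0$. The end of $B$ in direction $e(0)$ has a Puiseux parametrization

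$$\xi(t)=(t^{-n},f(t)),\qquad t>0\text{ small},$$

where $f(t)=o(t^{-n})$ is meromorphic with real coefficients. With $n$ minimal, $\xi(t)$ is injective near $t=0$. Negative $t$ therefore give further real points of $\Gamma$ that tend to infinity. These must run along the other end of $B$. Its direction is $\pm e(0)$, so $b=\pi$ by Lemma 1.

For part 2, assume without loss of generality that $h>0$ on $(0,\pi)$. Then $\partial_2H>0$ on $\mathbb R^2$, and

$$H(\xi_1,w)=\int_0^\pi e^{\xi_1\cos y}\big(h(y)e^{w\sin y}-|h(-y)|e^{-w\sin y}\big)\,dy.$$

For $w\ne-\beta(0),\beta(\pi)$, the factor in parentheses has the sign of $w+\beta(0)$ near $y=0$ and the sign of $w-\beta(\pi)$ near $y=\pi$. So along $B$, the coordinate $\xi_2$ tends to $-\beta(0)$ as $\xi_1\to\infty$, and to $\beta(\pi)$ as $\xi_1\to-\infty$. The first limit shows that $f$ is holomorphic at 0. Both limits then equal $f(0)$. ∎

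Part 3 uses two estimates.

**Lemma 5.** *Let $h$ be regular.*

*(a) As $u\to+\infty$, locally uniformly in $\zeta\in\mathbb C$,*

$$\sqrt u\,e^{-u}H\big(ue(\phi)+\zeta\sqrt u\,e^\perp(\phi)\big)\to E_\phi(\zeta),$$

*where*

$$E_\phi(\zeta)=e^{\zeta^2/2}\Big[\sqrt{\pi/2}\,\big(h(\phi^+)+h(\phi^-)\big)+\big(h(\phi^+)-h(\phi^-)\big)\int_0^\zeta e^{-t^2/2}dt\Big].$$

*(b) Let $h$ have a jump $s\ne0$ at $0$, and fix $\delta\in(0,1/4)$. Suppose that $\operatorname{Re}\xi=(R,0)$, that $\xi_2=i\tau$, and that $|\xi|\le\min(R^2,|\tau|R^{1/2-2\delta})$. Then $H(\xi)\ne0$ once $R$ is large enough.*

*Proof.* For (a), substitute $x=\phi+y/\sqrt u$ and use dominated convergence.

For (b), put $\varphi(x)=\xi_1\cos x+i\tau\sin x$, so that $|e^{\varphi}|=e^{R\cos x}$. The region $|x|\ge R^{\delta-1/2}$ contributes $O(e^{R-cR^{2\delta}})=o(e^R/|\tau|)$ to $H$.

On the remaining interval, $\varphi'=i\tau(1+o(1))$. Integrating by parts there gives, up to negligible boundary terms,

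$$-\int\frac{e^\varphi}{\varphi'}\,Dh+\int e^\varphi\,\frac{h\varphi''}{\varphi'^2}\,dx.$$

The second integral is $O(e^RR^{-1/2}|\xi|/\tau^2)=o(e^R/|\tau|)$. In the first, the mass of $Dh$ away from the point 0 tends to zero as the interval shrinks. Hence $H(\xi)=-e^{\xi_1}(s+o(1))/(i\tau)\neq0$. ∎

*Proof of part 3.* Take $a=0$ and $b=\pi$, so that $h$ jumps at both points. Each branch of $\Gamma$ at infinity has the form $\xi(t)=t^{-n}(v+O(t))$ for small complex $t$. We determine which branches can occur.

**Non-real directions.** Suppose $v$ is not a complex multiple of a real vector. As $t$ runs around a small circle, $\operatorname{Re}\xi(t)$ winds around the origin, so it takes a value $(R,0)$ with $R>0$. At such a point,

$$R|\tau|=|\det(\operatorname{Re}\xi,\operatorname{Im}\xi)|\asymp|\xi|^2.$$

Hence $R\asymp|\tau|\asymp|\xi|$, which contradicts Lemma 5(b).

Every branch can thus be written as $\xi=ue(\phi)+we^\perp(\phi)$, with $\phi\in[0,\pi)$ and $u=t^{-n}$. The argument of $u$ ranges over all real numbers. Either $w=cu^\alpha(1+o(1))$ with $c\ne0$ and $\alpha<1$, or $w\equiv0$. We count the latter under $\alpha<1/2$.

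**The case $\alpha>1/2$ and $\phi=0$.** For large $|u|$, $\operatorname{Re}w$ changes sign near each term of an arithmetic progression of values of $\arg u$, with step $\pi/\alpha\in(\pi,2\pi)$. Modulo $2\pi$ this step is nonzero and shorter than $\pi$, so some term has positive cosine. We obtain points of $\Gamma$ with $\operatorname{Re}\xi=(R,0)$, $R\asymp|\xi|$ and $|\tau|\asymp R^\alpha$. This contradicts Lemma 5(b).

**The case $\alpha>1/2$ and $\phi\ne0$.** As $\arg u$ runs through $\pi/2+\pi\mathbb Z$, the argument of $cu^\alpha$ advances in steps of $\alpha\pi<\pi$. Near one of these values, $\operatorname{Re}w$ is negative and of size $|u|^\alpha$. As $\arg u$ crosses that value,

$$\operatorname{Re}\xi_2=\sin\phi\operatorname{Re}u+\cos\phi\operatorname{Re}w$$

changes sign. At its zero, $\operatorname{Re}\xi=(R,0)$ with $R=-\operatorname{Re}w/\sin\phi\asymp|u|^\alpha$, and $|\tau|\asymp|\xi|\asymp|u|$. This again contradicts Lemma 5(b).

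**The case $\alpha\le1/2$.** By Lemma 5(a), $E_\phi$ must have a zero. It has none at a continuity point of $h$, so $\phi=0$.

Suppose $\alpha=1/2$. Taking $\arg u=0,\pi,2\pi,3\pi$ gives $E_0(\pm c)=E_\pi(\pm ic)=0$. Subtracting within each pair, $\int_0^\zeta e^{-t^2/2}dt$ vanishes both at $\zeta=c$ and at $\zeta=ic$. For one of these, $z=\zeta^2/2$ has $\operatorname{Re}z\ge0$, and we get

$$\int_0^1y^{-1/2}e^{-zy}\,dy=0.$$

This is impossible. For real $z$ the integral is positive. For other $z$ its imaginary part is nonzero, being a sine integral of a positive, strictly decreasing function.

**Conclusion.** Every branch has $\phi=0$ and $w=o(\sqrt u)$. Let $P$ be the irreducible polynomial of $\Gamma$, of degree $d$. Its top-degree part is then a multiple of $\xi_2^d$. For large $u>0$, the polynomial $P(u,\cdot)$ has $d$ distinct roots, all $o(\sqrt u)$.

By Lemma 5(a) and Hurwitz's theorem, $E_0$ vanishes to order at least $d$ at 0. But $E_0'(0)=h(0^+)-h(0^-)\ne0$. Hence $d=1$. ∎

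### 3.5 Proof of Theorems 3 and 4

**Theorem 3** (General Loss). *Consider an estimation task with a rich design. Every equivalent observer has $\tilde F=F$. For each $r$ with non-algebraic $B_r$, there is $c(r)>0$ such that*

$$\tilde\psi(r,\theta)\,\tilde p(\theta)=c(r)\,\psi(r,\theta)\,p(\theta)\qquad(\theta\ne r,\,r+\pi). \tag{7}$$

*This holds in particular whenever $F(r+\pi)\ne F(r)+\pi$.*

*Proof.* By Lemma 2, $\tilde F=F$ and $\tilde H_r$ vanishes on $\Gamma_r$. The proof of Theorem 1 then gives $\tilde h_r=c(r)h_r$. The constant is positive because both losses are bowl-shaped. The last claim is Theorem 2(1). ∎

Equation (7) leaves only two freedoms. One is the exchange of a function of $\theta$ between prior and loss, noted in [1]. The other is the factor $c(r)$, which does not affect whether the risk rises or falls at $r$. Both disappear, apart from the scale of the loss, when the loss depends only on the error.

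For an even loss function $\ell$, define the local exponents

$$\gamma_0=\lim_{z\downarrow0}\frac{z\,\ell''(z)}{\ell'(z)},\qquad\gamma_\pi=\lim_{z\downarrow0}\frac{z\,\ell''(\pi+z)}{\ell'(\pi+z)},$$

when these limits exist and are finite. For the $k$-th power of the arc distance they are $k-1$ and $0$. For the $k$-th power of the chord distance they are $k-1$ and $1$.

**Theorem 4** (Separating Prior and Loss). *Consider an estimation task with a rich design and $L(r,\theta)=\ell(\theta-r)$. Assume one of the following.*

1. *$F(\theta+\pi)\ne F(\theta)+\pi$ for some $\theta$.*
2. *$F(\theta+\pi)=F(\theta)+\pi$ for all $\theta$, the loss $\ell$ is even with local exponents $\gamma_0,\gamma_\pi$, and*
$$Q(\theta)=\frac{p(\theta)\,p(\theta+\pi)}{F'(\theta)^{\,2+(\gamma_0+\gamma_\pi)/2}}$$
*is not constant.*

*Then every equivalent observer with a loss of the form $\tilde\ell(\theta-r)$ has $\tilde F=F$, $\tilde p=p$ and $\tilde\ell=c\,\ell+c'$, for constants $c>0$ and $c'$.*

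*Proof.* We first find an arc of responses with non-algebraic boundaries. In case 1 this follows from Theorem 2(1) and the continuity of $F$.

In case 2, let $G=F^{-1}$ and $q=(p/F')\circ G$, so that $h_r(x)=\ell'(G(x)-r)\,q(x)$. Let $x=F(r)$ be such that $G'$ and $q$ are $C^3$ near $x$ and $x+\pi$. The increments $z_\pm=|G(x\pm y)-G(x)|$ satisfy

$$\log(z_+/z_-)=y\,(\log G')'(x)+o(y),$$

and the same increments occur at $x+\pi$. The function $|\ell'|$ is symmetric about both $0$ and $\pi$. The tilts of $h_r$ are therefore

$$\beta(x)=(\log q)'(x)+\tfrac{\gamma_0}2(\log G')'(x),\qquad\beta(x+\pi)=(\log q)'(x+\pi)+\tfrac{\gamma_\pi}2(\log G')'(x).$$

Their sum is $\frac d{dx}\log Q(G(x))$. Since $Q$ is continuous, $C^1$ outside a finite set, and not constant, this sum is nonzero on some arc. Theorem 2(2) applies there.

In either case, choose $r_1,r_2$ in the arc with $(r_1-r_2)/\pi$ irrational. Put $w=\tilde p/p$. By (7),

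$$\tilde\ell'(z)\,w(z+r_i)=c(r_i)\,\ell'(z)\qquad(i=1,2;\ z\neq0,\pi).$$

So $w(z+r_1)$ is a constant multiple of $w(z+r_2)$. Comparing maxima shows that the multiple is 1. A continuous function invariant under an irrational rotation is constant, so $\tilde p=p$. It follows that $\tilde\ell'=c(r_1)\ell'$. ∎

**Note on Cardinal Symmetry.** Models of orientation perception often give equal resources to horizontal and vertical, so that $F$ preserves antipodes. Take any such non-uniform encoding, and an even loss with local exponents. Case 2 then covers the uniform prior. It also covers the efficient-coding prior $p\propto F'$ when $\gamma_0+\gamma_\pi>0$. The condition on $Q$ cannot simply be dropped: in Section 2.2, $\gamma_0=\gamma_\pi=\gamma$ and $Q$ is constant.

## 4 Identifiability in Other Situations

### 4.1 Finitely Many Noise Levels

Here, we ask how many noise levels a yes/no task needs.

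**Proposition 2.** *Consider a yes/no task with known encoding.*

1. *For every finite set of conditions, some different prior gives the same behavior.*
2. *Assume that $B$ is not algebraic. Let $h_\eta$ be admissible stakes indexed by an open subset of $\mathbb R^d$, with $H_\eta(\xi)$ smooth in $(\eta,\xi)$. For almost every choice of $d+1$ concentrations above $\operatorname{dist}(0,B)$, every member of the family that reproduces the observer's behavior has $h_\eta\propto h$.*

*Proof.* For part 1, note that $H$ has finitely many zeros, each of finite order, on the circles $|\xi|=\kappa_j$. Let $H_g$ be the transform of $gh$. Requiring $H_g$ to vanish at these points to at least the same orders imposes finitely many linear conditions on $g$. Some nonconstant real trigonometric polynomial satisfies them.

Then $H_g/H$ is bounded on the circles. For small $\varepsilon$, multiplying the prior by $1+\varepsilon g\circ F$ changes no decision.

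For part 2, parametrize $B$ analytically as $\xi(t)$, and set $f(\eta,t)=H_\eta(\xi(t))$. If $h_\eta$ is not a multiple of $h$, the proof of Theorem 1 shows that $f(\eta,\cdot)\not\equiv0$. Its zeros then have finite order.

If such an $\eta$ reproduces the behavior at $\kappa_0,\dots,\kappa_d$, the proof of Lemma 2 gives zeros $t_i$ with $|\xi(t_i)|=\kappa_i$. So there are integers $n_i\ge0$ with

$$\partial_t^{n_i}f(\eta,t_i)=0\ne\partial_t^{n_i+1}f(\eta,t_i)\qquad(0\le i\le d).$$

For each choice of the $n_i$, these conditions define a $d$-dimensional manifold of points $(\eta,t_0,\dots,t_d)$. Its image under $(|\xi(t_i)|^2)_i$ is a null set in $\mathbb R^{d+1}$. There are countably many choices. ∎

### 4.2 Herglotz Waves

The functions $X\mapsto H(iX)$ on $\mathbb R^2$ are the Herglotz solutions of the Helmholtz equation, with density $h$. Proposition 1 gives a uniqueness statement for them.

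**Corollary 2.** *Two nonzero Herglotz waves with real-analytic densities that vanish on a common non-algebraic analytic arc are proportional.*

*Proof.* A subarc lies in one irreducible curve on which both transforms vanish. This curve is not algebraic, since otherwise a polynomial would vanish on the whole arc. By Proposition 1 the densities are proportional on an interval, and hence everywhere. ∎

Lines and circles show that some algebraic arcs must be excluded.

### 4.3 Cases Not Covered

We do not know whether stakes that tend to zero at a sign change can have a curved algebraic boundary. For such stakes we have only the necessary conditions in Theorem 2(1) and 2(2). Accordingly, Theorem 4 gives sufficient conditions and is not a full classification.

Known motor noise or guessing can be removed first, provided it acts injectively on response distributions. We do not treat unknown motor noise, the MAP estimator or interval stimulus spaces, all of which [6] covers in the small-noise limit.

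Finally, our theorems concern exact response distributions. The proofs use analytic continuation and give no bound on the number of trials needed.
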